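# Approximation results regarding Gaussian mixture vector autoregressions of fixed order: joint densities versus their marginals

Claude

*Autonomous unpublished manuscript*

### Abstract

The Gaussian mixture vector autoregression (GMVAR) is a multiple-output Gaussian gated mixture of linear experts (MoLE) model in which each gate is built from the stationary density of its own expert. The approximation theorems for MoLE models choose gates and experts independently, and so do not cover it. We show that this constraint obstructs the approximation of joint conditional densities, but not of their marginals. Let the target be a non-Gaussian stationary Markov process of order $r$ that satisfies smoothness, moment and mixing conditions. Then every GMVAR model of order $p\ge 2r+2$ misses the joint transition density by at least $c/p$, in both Kullback–Leibler divergence and total variation. Here $c>0$ depends only on the target, and not on the number of experts or their parameters. In contrast, with $q\ge2$ outputs, GMVAR models of any fixed order simultaneously approximate all marginal conditional densities of dimension at most $q-1$. This requires only that the data have a density, finite second moments and finite marginal conditional entropies. The first result rests on the invariance of Gaussian processes under all-pass filters, and the second on a Kakeya-type construction.

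**Keywords:** conditional density; Kakeya set; mixture autoregression; mixture of experts; multiple-output; universal approximation

## 1 Introduction

A mixture of experts model describes the law of an output $Y\in\mathbb R^q$, given an input $X\in\mathbb R^d$, by averaging simple conditional densities with input-dependent weights (Jacobs et al., 1991). Write $\phi_q(\cdot;\mu,\Sigma)$ for the normal density on $\mathbb R^q$, and $\phi_q$ for the standard one. The Gaussian gated mixture of linear experts (MoLE) model of Xu et al. (1995) is

$$
f(y|x)=\sum_{z=1}^n\frac{\pi_z\phi_d(x;\mu_z,\Sigma_z)}{\sum_{i=1}^n\pi_i\phi_d(x;\mu_i,\Sigma_i)}\,\phi_q(y;a_z+B_z^\top x,C_z), \tag{1}
$$

where the weights $\pi_z$ are positive.

Much is known when all parameters in (1) are free. For one output, Wang and Mendel (1992) proved denseness of the mean functions, and Norets and Pelenis (2014) proved Kullback–Leibler approximation of conditional densities. Nguyen, Chamroukhi and Forbes (2019) combined single-output models to approximate all $q$ univariate marginal conditional densities at once, and asked about the dependence between the outputs. Joint approximation results appear in Norets and Pati (2017) and Nguyen et al. (2021). For unconditional Gaussian mixtures, see Nguyen (2026).

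Among the applications listed by Nguyen et al. (2019) is the Gaussian mixture vector autoregression (GMVAR) of Kalliovirta et al. (2016). Its input is the window $x=(y_1,\dots,y_p)$ of the last $p$ observations, so that $d=pq$. Call $\theta=(a,B,C)$ a *regime* if $C$ is positive definite and the autoregression with transition density $\phi_q(y;a+B^\top x,C)$ is stable. Let $N_\theta$ be the stationary density of $p$ consecutive observations from that autoregression. A GMVAR model of order $p$ is

$$
f(y|x)=\sum_{z=1}^n\frac{\pi_zN_{\theta_z}(x)}{\sum_{i=1}^n\pi_iN_{\theta_i}(x)}\,\phi_q(y;a_z+B_z^\top x,C_z). \tag{2}
$$

Tying the gates to the experts gives the model an explicit stationary law. The same device is used by Kalliovirta et al. (2015) and Antoniano-Villalobos and Walker (2016), and with Student-$t$ regimes by Meitz et al. (2018) and Virolainen (2021).

The proofs of the approximation theorems above select gates and experts separately, so they do not apply to (2). DeYoreo and Kottas (2017) reported from practical experience that the tie can restrict the shapes of transition densities. There is also an elementary obstruction when $q=1$, since (2) is then time reversible. That obstruction does not apply to reversible targets, such as independent sequences, and (2) need not be reversible when $q\ge2$.

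We determine, for every $q$ and $p$, the largest dimension of marginal for which (2) is a universal approximator. It is $q-1$.

Theorem 2 gives the obstruction. For any non-Gaussian Markov target of order $r$ that satisfies Assumptions [A1] and [A2] below, the error in the joint transition density is at least $c/p$ at every order $p\ge2r+2$, however many experts are used. Theorem 3 shows that there is no obstruction for proper marginals. When $q\ge2$, they can all be approximated at once at any fixed order, under the density, moment and entropy Assumptions [B1] and [B2]. Thus, for this model, the gap between marginal and joint approximation that Nguyen et al. (2019) pointed out cannot be closed by adding experts.

Two earlier ideas enter the proofs. The first is that a stationary Gaussian process does not reveal the phase of a filter, whereas a non-Gaussian linear process does (Weiss, 1975; Lii & Rosenblatt, 1982). The second is that a set can be covered by hyperplanes that occupy almost no volume outside it (Davies, 1952; Falconer, 1986; see Chang et al., 2023, for a recent account). We prove a weighted version of the latter fact, using a digit-expansion form of the Perron tree in the manner of Sawyer (1987) and Keich (1999).

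Section 2 fixes notation and recalls known facts. Section 3 states the main results, which are proved in Section 4. Section 5 discusses them. The lemmas are proved in the Appendix.

## 2 Preliminary results

Let $\mathcal T_{q,p}$ be the class of models (2), with $n\in\mathbb N$ arbitrary. For $u=(y_1,\dots,y_{p+1})$, write

$$
x=(y_1,\dots,y_p),\qquad x^+=(y_2,\dots,y_{p+1}),\qquad y=y_{p+1}.
$$

Capital letters denote the corresponding random variables. Let $N_\theta^+(u)=N_\theta(x)\phi_q(y;a+B^\top x,C)$, and put

$$
w=\sum_z\pi_zN_{\theta_z},\qquad w^+=\sum_z\pi_zN^+_{\theta_z}.
$$

Each $N_\theta^+$ has the marginal $N_\theta$ in both $x$ and $x^+$. This gives the following result of Kalliovirta et al. (2016).

**Theorem 1.** *Every $f\in\mathcal T_{q,p}$ satisfies $f(y|x)=w^+(u)/w(x)$, and $w$ is invariant for the Markov chain $x\mapsto x^+$ that $f$ defines.*

Let $g(y|x)$ be the true conditional density of $Y$ given $X$. For $S\subseteq\{1,\dots,q\}$, a subscript $S$ denotes the marginal in the coordinates $y_S$. Define

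$$
\mathrm{KL}_S(f)=\mathbb E\log\frac{g_S(Y_S|X)}{f_S(Y_S|X)},\qquad \mathrm{TV}(f)=\frac12\,\mathbb E\int|g(y|X)-f(y|X)|\,dy,
$$

and write $\mathrm{KL}(f)$ when $S$ contains all coordinates. The quadratic Wasserstein distance is $W_2$, and $\|\cdot\|$ is the Euclidean norm.

Besides Pinsker's inequality, we use two standard facts. For probability measures $P,P'$ and an event $E$,

$$
P(E)\le\frac{\mathrm{KL}(P\,\|\,P')+\log2}{\log(1/P'(E))}. \tag{3}
$$

Mazur's lemma states that if $F_j\to F$ weakly in a Hilbert space, then there are finite convex combinations of $\{F_i:i\ge j\}$ that converge to $F$ in norm as $j\to\infty$.

## 3 Main results

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary Markov process of order $r\ge0$ in $\mathbb R^q$, where $q\ge1$ and $r=0$ means independence. Let $g_k$ be the density of $k$ consecutive observations, with $g_0=1$. Let $\beta(m)$ be the total variation distance between the joint law of $\{Y_t\}_{t\le0}$ and $\{Y_t\}_{t\ge m}$ and the product of their laws. We assume the following.

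**[A1]** The densities $g_r$ and $g_{r+1}$ are positive and twice continuously differentiable. For some $\nu\ge0$, the second derivatives of their logarithms are bounded by a multiple of $1+\|\cdot\|^\nu$, and $\mathbb E\|Y_1\|^{\nu+2}<\infty$.

**[A2]** $\sum_{m\ge1}\beta(m)<\infty$.

For a smooth, compactly supported function $b$ on $\mathbb R^{kq}$, define

$$
J_k(b)=\mathbb E\sum_{i=1}^k\nabla_ib(Y_1,\dots,Y_k)^\top(Y_{i+1}-Y_{i-1}),
$$

where $\nabla_i$ is the gradient in the $i$th argument. This is the rate of change of $\mathbb Eb$ under the infinitesimal all-pass filter $Y_t\mapsto Y_t+s(Y_{t+1}-Y_{t-1})$. We take $X=(Y_1,\dots,Y_p)$ and $Y=Y_{p+1}$.

**Theorem 2.** *Let $\{Y_t\}$ satisfy [A1] and [A2]. If it is not a Gaussian process, then there is a constant $c>0$, depending only on its law, such that*

$$
\min\{\mathrm{KL}(f),\mathrm{TV}(f)\}\ge\frac cp\qquad\text{for all }f\in\mathcal T_{q,p} \tag{4}
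$$

*and all $p\ge2r+2$. More generally, if $J_k$ is not identically zero for some $k\ge\max\{r,1\}$, then (4) holds, for some $c>0$, at all orders $p\ge k$.*

The assumptions hold for independent Student-$t$ observations with more than two degrees of freedom. They hold for autoregressions $Y_t=m(Y_{t-1})+e_t$ with standard normal errors, if $m$ is smooth and bounded, with bounded first and second derivatives. They also hold for independent draws from a mixture of two normal densities with a common covariance matrix and distinct means. This last target is represented exactly by (1) with two experts. Yet (2) cannot approximate it at any fixed order $p\ge2$.

For the positive result, $(X,Y)$ may be any pair in $\mathbb R^{pq}\times\mathbb R^q$, and need not come from a stationary process. Let $\mathcal S$ be a family of nonempty *proper* subsets of $\{1,\dots,q\}$, for example all of them. We assume the following.

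**[B1]** The pair $(X,Y)$ has a joint density and finite second moments.

**[B2]** $\mathbb E|\log g_S(Y_S|X)|<\infty$ for each $S\in\mathcal S$.

**Theorem 3.** *Let $q\ge2$ and $p\ge1$, and assume [B1] and [B2]. For every $\epsilon>0$ there is an $f\in\mathcal T_{q,p}$ such that*

$$
\max_{S\in\mathcal S}\mathrm{KL}_S(f)<\epsilon\qquad\text{and}\qquad\mathbb E\,W_2^2\big(f(\cdot|X),g(\cdot|X)\big)<\epsilon .
$$

The second inequality implies that the mean function of $f$ is within $\sqrt\epsilon$ of $\mathbb E(Y|X)$ in $L^2$.

For $1\le k\le q$, call $\mathcal T_{q,p}$ *$k$-universal* if $\inf_f\max_{|S|=k}\mathrm{KL}_S(f)=0$ whenever [B1] holds and the expectations in [B2] are finite for $|S|=k$.

**Corollary 1.** *For all $p\ge1$ and $1\le k\le q$, the class $\mathcal T_{q,p}$ is $k$-universal if and only if $k<q$. For each $q$, one first-order Markov process satisfies (4) at every order $p\ge1$.*

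## 4 Proofs of main results

We use seven lemmas, which are proved in the Appendix. The first four serve Theorem 2. In estimates, $C$ denotes a finite constant that may change from line to line.

**Lemma 1.** *Assume [A1] and [A2]. If $J_{2r+2}$ is identically zero, then $\{Y_t\}$ is Gaussian.*

**Lemma 2.** *Assume [A1] and [A2]. Let $p_j\ge\max\{r,1\}$ and $f_j\in\mathcal T_{q,p_j}$ satisfy $p_j\min\{\mathrm{KL}(f_j),\mathrm{TV}(f_j)\}\to0$. After the weights $\pi_z$ of each $f_j$ are multiplied by a suitable common constant,*

$$
w_j(X)/g_{p_j}(X)\to1\quad\text{and}\quad w_j^+(U)/g_{p_j+1}(U)\to1\quad\text{in probability.}
$$

Lemma 2 does not give convergence in $L^1$. Almost all the mass of $w_j$ may lie on a set that the data rarely visit. Identities that hold for $w_j$ therefore do not pass directly to the target, and we need pointwise control of each regime.

Let a regime $\theta$ have window mean $m$ and window covariance matrix $\Gamma$. Write $\bar x=\Gamma^{-1/2}(x-m)$, define $\bar x^+$ likewise, and let $\zeta\in\mathbb R^q$ be the standardized residual of $y$ given $x$. Under $N_\theta^+$, the vectors $\bar x$ and $\zeta$ are independent and standard normal, and

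$$
\bar x^+=M\bar x+Q\zeta,\qquad MM^\top+QQ^\top=I
$$

for some matrices $M$ and $Q$. Put $D=M-I$ and

$$
\ell(x)=\operatorname{tr}D-\bar x^\top D\bar x,\qquad L(u)=\ell(x)-\bar x^\top Q\zeta .
$$

Regressing $x$ on $x^+$ instead gives $\bar x=M^\top\bar x^++Q_*\zeta_*$, where $\zeta_*$ is the standardized residual of $y_1$. Hence time reversal replaces $D$ by $D^\top$, and *leaves the function $\ell$ unchanged*.

**Lemma 3.** *For each regime and each $|s|\le1/4$, there is a function $\Lambda_s(u)$ such that, for all measurable $h\ge0$,*

$$
\int N_\theta^+(u)\,e^{\Lambda_s(u)}\,h\big(x+s(x^+-x)\big)\,du=\int N_\theta(x)h(x)\,dx,
$$

*and*

$$
|\Lambda_s-sL|\le s^2\big(|L|+6d+\|\zeta\|^2/2\big).
$$

*The time-reversed statement also holds.*

**Lemma 4.** *Assume [A1]. For $p\ge\max\{r,1\}$ and $|s|\le1/4$, the Kullback–Leibler divergence of the law of $X+s(X^+-X)$ with respect to $g_p$ is at most $Cs^2d$, where $C$ does not depend on $p$. The same holds for $X^++s(X-X^+)$.*

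The remaining lemmas serve Theorem 3. Write $\varphi_\delta=\phi_1(\cdot;0,\delta^2)$.

**Lemma 5.** *Let $m\ge1$ and $\mathbb B=(-1,1)^m$. There are numbers $\eta_j\to0$ and finitely supported probability measures $\Pi_j$ on pairs $(A,\delta)$, where $A$ is an affine function on $\mathbb R^m$ and $\delta>0$, with the following properties.*

*(i) On the support of $\Pi_j$, we have $\delta\le\eta_j$, and the coefficients of $A$ are within $\eta_j$ of those of a constant function with value in $[0,1]$.*

*(ii) For almost every $(x',\xi)\in\mathbb R^m\times\mathbb R$,*

$$
\int\varphi_\delta(\xi-A(x'))\,d\Pi_j\to\mathbf 1_{\mathbb B}(x')\,\mathbf 1_{[0,1]}(\xi).
$$

Let $q\ge2$. Split each observation as $y_t=(\xi_t,v_t)\in\mathbb R\times\mathbb R^{q-1}$, and let $\langle v\rangle$ be the sum of the coordinates of $v$. For $\tau=(\kappa,\mu,\sigma)$, with $\kappa\notin\{0,-1\}$, $\mu\in\mathbb R^{q-1}$ and $\sigma>0$, put

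$$
c_\tau(x)=\xi_p-\langle v_p\rangle-\kappa\langle v_1\rangle .
$$

Let $P_\tau(\cdot|x)$ be the law of $y_{p+1}$ when $v_{p+1}$ is normal with mean $\mu$ and covariance matrix $\sigma^2I$, and $\xi_{p+1}$ is determined by $c_\tau(x^+)=c_\tau(x)$. This is a normal law on a hyperplane whose normal vector has no zero coordinate. Each of its proper marginals therefore has a density. Let $P_0$ be the standard normal law on $\mathbb R^q$.

The next lemma shows that these experts can be given essentially arbitrary gates.

**Lemma 6.** *Let $\psi_0,\dots,\psi_m$ be nonnegative measurable functions on $\mathbb R^d$ that sum to one, with $\inf\psi_0>0$ and $\psi_0=1$ outside a bounded set. Put*

$$
h(\cdot|x)=\psi_0(x)P_0+\sum_{i=1}^m\psi_i(x)P_{\tau_i}(\cdot|x). \tag{5}
$$

*There are $f_j\in\mathcal T_{q,p}$ such that, for almost every $x$, we have $f_j(\cdot|x)\to h(\cdot|x)$ in $W_2$, and $f_{j,S}(\cdot|x)\to h_S(\cdot|x)$ pointwise for every proper $S$. Moreover, uniformly in $j$,*

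$$
|\log f_{j,S}(y_S|x)|\le C(1+\|x\|^2+\|y_S\|^2),\qquad\int\|y\|^2f_j(y|x)\,dy\le C(1+\|x\|^2).
$$

**Lemma 7.** *Fix $x$, with $\langle v_2\rangle\ne\langle v_1\rangle$ if $p\ge2$. Any density on $\mathbb R^q$ with finite second moments can be approximated by finite mixtures of the laws $P_\tau(\cdot|x)$ with rational weights and parameters. The approximation holds simultaneously in $W_2$ and in $L^1$ for all proper marginals.*

### 4.1 Proof of Theorem 2

By Lemma 1, it suffices to prove the last assertion. Fix $b$ with $J_k(b)\ne0$. If the assertion fails, there are $p_j\ge k$ and $f_j$ as in Lemma 2. Rescale the weights as in that lemma, and drop the index $j$. Limits are taken as $j\to\infty$, and constants do not depend on $j$.

Given $U$, draw a label $Z$ with probabilities $\pi_zN^+_{\theta_z}(U)/w^+(U)$. Evaluate $\ell$, $L$, $\zeta$ and $\Lambda_s$ at $U$ for the regime $\theta_Z$, and put

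$$
\omega=L/\sqrt d,\qquad\omega_0=\ell/\sqrt d,\qquad X(t)=X+t(X^+-X)/\sqrt d\quad(|t|\le1/4).
$$

**Step 1: exponential moments.** By Lemma 2, there are $\eta\to0$ such that

$$
\mathbb G=\{w\le(1+\eta)g_p\}\quad\text{and}\quad\mathbb G^+=\{g_{p+1}\le(1+\eta)w^+\}
$$

have probability tending to one under $g_p$ and $g_{p+1}$, respectively. Let $G_t$ be the event that $U\in\mathbb G^+$ and $X(t)\in\mathbb G$. Lemma 4 and (3) give $\mathbb P(G_t)\to1$ for each fixed $t$.

On $\mathbb G^+$, the joint density of $(U,Z)$ is at most $(1+\eta)\pi_zN_{\theta_z}^+(u)$. Apply Lemma 3 to $h\mathbf 1_{\mathbb G}$ with $s=t/\sqrt d$, and sum over $z$. For every $h\ge0$, this gives

$$
\mathbb E\big[e^{\Lambda_s}h(X(t));G_t\big]\le(1+\eta)\int_{\mathbb G}wh\le(1+\eta)^2\,\mathbb Eh(X), \tag{6}
$$

where

$$
|\Lambda_s-t\omega|\le t^2\big(|\omega|+6+\|\zeta\|^2/2\big). \tag{7}
$$

The same density bound gives $\mathbb E[e^{\|\zeta\|^2/4};G_0]\le(1+\eta)^22^{q/2}$.

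Let $G=G_0\cap G_{1/4}\cap G_{-1/4}$. Taking $h=1$ and $t=\pm1/4$ in (6) and (7), we obtain

$$
\mathbb E\big[\exp(3|\omega|/16-\|\zeta\|^2/32);G\big]\le C.
$$

The Cauchy–Schwarz inequality then yields

$$
\mathbb E\big[\exp\{(|\omega|+\|\zeta\|^2)/16\};G\big]\le C. \tag{8}
$$

**Step 2: a first-order identity.** Let $h=h_j:\mathbb R^d\to[0,2]$ be smooth functions whose gradients and Hessian matrices are bounded, in Euclidean and operator norm, uniformly in $j$. Define

$$
\Delta_+=d^{-1/2}\,\mathbb E\,\nabla h(X)^\top(X^+-X).
$$

Since $\mathbb E\|X^+-X\|^2\le Cd$, Taylor's theorem gives

$$
|\mathbb Eh(X(t))-\mathbb Eh(X)-t\Delta_+|\le Ct^2,\qquad\mathbb E|h(X(t))-h(X)|^2\le Ct^2 .
$$

Restrict the left side of (6) to $G\cap G_t$, and use $e^{\Lambda_s}\ge1+\Lambda_s$ together with (7) and (8). By (8), replacing $G\cap G_t$ by $G$ in the resulting terms costs $o(1)$. For each fixed $t$, we obtain

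$$
t\big(\Delta_++\mathbb E[\omega h(X);G]\big)\le Ct^2+o(1).
$$

Using both signs of $t$, and then letting $t\to0$, shows that

$$
\Delta_++\mathbb E[\omega h(X);G]\to0. \tag{9}
$$

**Step 3: time reversal.** Consider a second law for $(U,Z)$. Draw $X$ from $g_p$, draw $Z$ from the gates of (2), and draw $Y$ from expert $Z$. Its density with respect to the first law is

$$
\frac{w^+(U)}{g_{p+1}(U)}\cdot\frac{g_p(X)}{w(X)},
$$

which tends to one in probability. The total variation distance between the two laws therefore tends to zero.

Under the second law, $\zeta$ is standard normal and independent of $(X,Z)$. Replacing $\zeta$ by $-\zeta$ shows that $(\omega,\omega_0,h(X))$ and $(2\omega_0-\omega,\omega_0,h(X))$ have the same distribution. By (8), $\omega$ is tight, and hence so is $\omega_0$. Along a subsequence, the triple converges in distribution to some $(\omega^*,\omega_0^*,h^*)$, which has the same symmetry.

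By (8), $\omega^*$ is integrable and $\mathbb E[\omega h(X);G]\to\mathbb E\omega^*h^*$. By the symmetry, $\omega_0^*$ is integrable and $\mathbb E\omega^*h^*=\mathbb E\omega_0^*h^*$. Thus (9) becomes

$$
\Delta_+\to-\mathbb E\,\omega_0^*h^*. \tag{10}
$$

The right side is determined by the limiting law of $(\ell(X)/\sqrt d,h(X))$, where $X$ has density $g_p$ and the regime is drawn from the gates.

Now repeat the argument with $X$ and $X^+$ exchanged, using the time-reversed forms of Lemmas 3 and 4. The density $g_p$, the gates and the functions $\ell$ are all unchanged. Along a further subsequence,

$$
\Delta_-=d^{-1/2}\,\mathbb E\,\nabla h(X^+)^\top(X-X^+)
$$

therefore has the same limit as in (10). Put $X^-=(Y_0,\dots,Y_{p-1})$. By stationarity,

$$
d^{-1/2}\,\mathbb E\,\nabla h(X)^\top(X^+-X^-)=\Delta_+-\Delta_-\to0. \tag{11}
$$

**Step 4: the contradiction.** Define

$$
T(x)=p^{-1/2}\sum_{i=0}^{p-k}\big\{b(y_{i+1},\dots,y_{i+k})-\mathbb Eb(Y_1,\dots,Y_k)\big\}.
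$$

Its first and second partial derivatives are $O(p^{-1/2})$, and its Hessian matrix is banded. Hence $h=1+\sin(\lambda T)$ is admissible in Step 2 for any fixed $\lambda>0$. By [A2], $\mathbb ET(X)^2\le C$.

The variable $V=d^{-1/2}\nabla T(X)^\top(X^+-X^-)$ satisfies $\mathbb EV^2\le C$ and

$$
|\mathbb EV|=\frac{(p-k+1)|J_k(b)|}{p\sqrt q}\ge\frac{|J_k(b)|}{k\sqrt q}.
$$

The left side of (11) equals $\lambda\,\mathbb E[\cos(\lambda T)V]$. Since $|1-\cos a|\le|a|$,

$$
\big|\mathbb E[\cos(\lambda T)V]\big|\ge\frac{|J_k(b)|}{k\sqrt q}-C\lambda .
$$

For a small fixed $\lambda$, this contradicts (11). ∎

### 4.2 Proof of Theorem 3

Enumerate the finite mixtures of the kernels $P_\tau$ with rational weights and parameters as $R_1,R_2,\dots$. Let $l_i(x)$ be the first index $l$ for which $R_l(\cdot|x)$ is within $1/i$ of $g(\cdot|x)$, both in $W_2$ and in $L^1$ for every proper marginal. This function is measurable. By [B1] and Lemma 7, $l_i(X)$ is almost surely finite. Choose a bounded Borel set $\mathbb K_i$ on which $l_i$ is bounded, with $\mathbb P(X\notin\mathbb K_i)\le1/i$.

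Fix $\eta\in(0,1)$, and set

$$
h_i(\cdot|x)=\begin{cases}\eta P_0+(1-\eta)R_{l_i(x)}(\cdot|x),&x\in\mathbb K_i,\\ P_0,&x\notin\mathbb K_i.\end{cases}
$$

Each $h_i$ has the form (5). For $S\in\mathcal S$, the $L^1$ convergence implies that

$$
h_{i,S}(Y_S|X)\to\eta\phi_{|S|}(Y_S)+(1-\eta)g_S(Y_S|X)
$$

in probability. Also, $\log(g_S/h_{i,S})\le\log g_S-\log(\eta\phi_{|S|})$, and the right side is integrable by [B1] and [B2]. Fatou's lemma gives

$$
\limsup_i\mathrm{KL}_S(h_i)\le-\log(1-\eta).
$$

By convexity of $W_2^2$,

$$
\mathbb E\,W_2^2\big(h_i(\cdot|X),g(\cdot|X)\big)\le i^{-2}+2\,\mathbb E\big[(\eta+\mathbf 1\{X\notin\mathbb K_i\})(q+\|Y\|^2)\big].
$$

Take $\eta$ small and then $i$ large, so that $h_i$ satisfies both inequalities of the theorem.

Apply Lemma 6 to $h_i$. Since $X$ has a density, the convergence in that lemma holds almost surely. Its uniform bounds permit dominated convergence in both $\mathrm{KL}_S$ and $\mathbb EW_2^2$. Hence $f_j$ satisfies both inequalities for large $j$. ∎

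### 4.3 Proof of Corollary 1

For $k<q$, apply Theorem 3. For $k=q$, let $\xi_t$ be the first coordinate of $y_t$, and consider the first-order Markov process with

$$
g_2(y_1,y_2)=\phi_q(y_1)\phi_q(y_2)\Big\{1+\tfrac12\sin(\xi_1)\big(\cos\xi_2-e^{-1/2}\big)\Big\}.
$$

Both marginals equal $\phi_q$, and the factor in braces lies in $[0.19,1.81]$. Thus [A1] holds with $\nu=0$, and [A2] follows from Doeblin's condition. The moment and entropy conditions also hold.

Direct integration gives $\mathbb E(Y_2|Y_1)=0$ and

$$
\mathbb E(Y_0|Y_1=y_1)=\tfrac12e^{-1/2}\big(\cos\xi_1-e^{-1/2}\big)(1,0,\dots,0)^\top .
$$

The product of this vector field with $\phi_q(y_1)$ is not divergence free. Hence $J_1$ is not identically zero, and Theorem 2 gives (4) for every $p\ge1$. ∎

## 5 Discussion and conclusions

The proof of Theorem 2 uses only that $w^+$ is a mixture of densities $N_\theta^+$, and the sums over regimes may be replaced by integrals. The bound therefore holds for infinite mixtures of regimes. It also holds for the Student-$t$ models of Meitz et al. (2018) and Virolainen (2021), because the law of $p+1$ observations from one of their regimes is a scale mixture of densities $N_\theta^+$. For these models and a target covered by Theorem 2, an accuracy $\epsilon$ at an order $p\ge2r+2$ requires $p\ge c/\epsilon$, even when the target has no memory.

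The obstruction arises because each regime must be stationary by itself. An explicit stationary law alone causes no difficulty. To see this, suppose that a stationary target has finite second moments and $\mathbb E|\log g_{p+1}(U)|<\infty$. Round every $Y_t$ to a common finite grid, and add independent normal noise. The law of $p+1$ such observations is a finite Gaussian mixture with equal marginals in $x$ and $x^+$, and it can be made arbitrarily close to $g_{p+1}$ in $L^1$. Adding a small standard normal component gives Kullback–Leibler approximation, by the Fatou argument of Section 4.2. By the chain rule, the resulting conditional density approximates $g(y|x)$. It has the form (1) and a known Gaussian mixture as its invariant density.

Theorem 3 offers a way around the obstruction within the class (2). Append one independent standard normal white-noise coordinate to a series in $\mathbb R^q$. The original coordinates then form a proper marginal. Under [B1] and [B2], their joint conditional density is approximated by the corresponding marginals of models in $\mathcal T_{q+1,p}$.

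The results have limits. Theorem 2 is a lower bound only: we do not determine how the best joint error behaves as $p\to\infty$, or whether $1/p$ is its exact order. Theorem 3 gives no rate, and its construction uses very many nearly singular regimes. It concerns one-step prediction under the true law of the input. It does not assert uniform approximation of the mean function, or that paths simulated from the model resemble the data.

## Appendix

### Proof of Lemma 1

Let $k=2r+2$, and define

$$
\Psi=\sum_{i=1}^k(y_{i+1}-y_{i-1})^\top\nabla_i\log g_k,\qquad y_0=y_{k+1}=0 .
$$

Let $m^-$ and $m^+$ be the conditional means of $Y_0$ and $Y_{k+1}$ given $Y_1,\dots,Y_k$. In the sense of distributions, $J_k\equiv0$ means that

$$
\Psi=g_k^{-1}\operatorname{div}_1(g_km^-)-g_k^{-1}\operatorname{div}_k(g_km^+).
$$

By the Markov property, the first term on the right depends only on $y_1,\dots,y_{r+1}$, and the second only on $y_{r+2},\dots,y_k$.

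Write $H_{ij}=\nabla_i\nabla_j^\top\log g_k$, with $H_{ij}=0$ if an index is out of range. Take $a=r+1$ and $a'=a+l$, where $1\le l\le r+1$. Then $\nabla_a\nabla_{a'}^\top\Psi=0$, that is,

$$
\sum_i\big\{(y_{i+1}-y_{i-1})^\top\nabla_i\big\}H_{aa'}+H_{a-1,a'}-H_{a+1,a'}+H_{a,a'-1}-H_{a,a'+1}=0. \tag{12}
$$

The function $\log g_k$ is the sum of $\log g_r(y_1,\dots,y_r)$ and shifted copies of the log transition density. Hence there are functions $K_l$, not depending on the length of the block, such that

$$
H_{ij}=K_{j-i}(y_{j-r},\dots,y_{i+r})\qquad(i\le j,\ \ j\ge r+1,\ \ i\le k-r),
$$

and $K_l=0$ for $l>r$.

We show by downward induction that every $K_l$ is constant. Suppose that $K_{l'}$ is constant for all $l'\ge l$, where $1\le l\le r+1$. In (12), the sum vanishes and $H_{a-1,a'}=H_{a,a'+1}=K_{l+1}$. An index can be out of range here only when $l=r+1$, in which case both blocks are zero. Therefore $H_{a+1,a'}=H_{a,a'-1}$, which reads

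$$
K_{l-1}(y_{l+1},\dots,y_{2r+2})=K_{l-1}(y_l,\dots,y_{2r+1})
$$

for all values of the variables. Iterating this identity shows that $K_{l-1}$ is constant.

In any long block, the log-density is consequently quadratic in the interior variables once the first $r$ and the last $r$ observations are fixed. The conditional law of a fixed central sub-block is then Gaussian. If both ends are at distance at least $m$ from the sub-block, the expected total variation distance between its conditional and unconditional laws is at most $3\beta(m)$. The unconditional law is thus a limit of Gaussian laws, and is Gaussian. ∎

### Proof of Lemma 2

Drop the index $j$, and let $\epsilon=\min\{\mathrm{KL}(f),\mathrm{TV}(f)\}$. Choose $m\to\infty$ so slowly that $K\epsilon\to0$, where $K=p+m$.

Start from a window with density $g_p$, and run $K$ steps under either $g$ or $f$. The total variation distance between the two path laws is at most $K\,\mathrm{TV}(f)$, by changing one transition at a time. It is also at most $\{K\,\mathrm{KL}(f)/2\}^{1/2}$, by the chain rule and Pinsker's inequality. Under $g$, the initial and final windows are within $\beta(m)$ of being independent.

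Let $f^{(K)}$ be the $K$-step transition density of the window under $f$, and put $\chi(x,\tilde x)=f^{(K)}(\tilde x|x)/g_p(\tilde x)$. The preceding bounds give positive numbers $\alpha\to0$ such that

$$
\mathbb E|\chi(X,\tilde X)-1|\le\alpha^2,
$$

where $X$ and $\tilde X$ are independent with density $g_p$.

Let $\rho=w/g_p$. By Theorem 1, $\rho(\tilde x)=\mathbb E[\rho(X)\chi(X,\tilde x)]$. Choose $\lambda>0$ with

$$
\mathbb P(\rho(X)>\lambda)\le\alpha\le\mathbb P(\rho(X)\ge\lambda).
$$

Put $\rho_\lambda=\min\{\rho,\lambda\}$ and $c=\mathbb E\rho_\lambda(X)$, so that $\alpha\lambda\le c\le\lambda$. Then

$$
\rho(\tilde x)\ge c-\lambda\,\mathbb E|\chi(X,\tilde x)-1|,
$$

and the same bound holds for $\rho_\lambda(\tilde x)$ because $c\le\lambda$. It follows that

$$
\mathbb E|\rho_\lambda(X)-c|=2\,\mathbb E\max\{c-\rho_\lambda(X),0\}\le2\lambda\alpha^2\le2c\alpha .
$$

Hence $\rho(X)/c\to1$ in probability. Divide the weights by $c$. Finally,

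$$
\frac{w^+(U)}{g_{p+1}(U)}=\frac{w(X)}{g_p(X)}\cdot\frac{f(Y|X)}{g(Y|X)},
$$

and the last factor tends to one in $L^1$ because $\mathrm{TV}(f)\to0$. ∎

### Proof of Lemma 3

Let $v=\bar x^+-\bar x=D\bar x+Q\zeta$, so that $L=\operatorname{tr}D-\bar x^\top v$. Since $M$ is a contraction, the eigenvalues of $sD$ have modulus at most $2|s|\le1/2$. Define

$$
\Lambda_s=\log\det(I+sD)-s\,\bar x^\top v-s^2\|v\|^2/2 .
$$

Then $\phi_d(\bar x)e^{\Lambda_s}=\phi_d(\bar x+sv)\det(I+sD)$. For fixed $\zeta$, the map $\bar x\mapsto\bar x+sv$ is affine with Jacobian $\det(I+sD)$. Changing variables, and then integrating over $\zeta$, proves the identity.

For complex $|a|\le1/2$, we have $|\log(1+a)-a|\le|a|^2$. Therefore

$$
|\log\det(I+sD)-s\operatorname{tr}D|\le4s^2d.
$$

The matrix $(M\ \ Q)$ has orthonormal rows, so $\|\bar x^+\|^2\le\|\bar x\|^2+\|\zeta\|^2$. Since $|\operatorname{tr}D|\le2d$,

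$$
\|v\|^2=\|\bar x^+\|^2-\|\bar x\|^2-2\bar x^\top v\le\|\zeta\|^2+2|L|+4d .
$$

These two bounds give the estimate. The time-reversed proof is identical. ∎

### Proof of Lemma 4

Let $W(u)=(x^+-x,0)\in\mathbb R^{d+q}$. The linear map $u\mapsto u+sW(u)$ has determinant $(1-s)^d$. The divergence of the law of $U+sW(U)$ with respect to $g_{p+1}$ is therefore

$$
\mathbb E\big[\log g_{p+1}(U)-\log g_{p+1}(U+sW(U))\big]-d\log(1-s).
$$

Since $\operatorname{div}W=-d$, integration by parts gives $\mathbb E[W(U)^\top\nabla\log g_{p+1}(U)]=d$. The required integrability follows from [A1].

The function $\log g_{p+1}$ is a signed sum of at most $2p+2$ shifted copies of $\log g_{r+1}$ and $\log g_r$. By [A1], the second-order Taylor remainder of each copy has expected absolute value at most $Cs^2$. The divergence is thus at most

$$
-sd-d\log(1-s)+Cs^2p\le Cs^2d.
$$

Discarding the last observation cannot increase it. The time-reversed proof is identical. ∎

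### Proof of Lemma 5

Let $\gamma:[0,1]\to\mathbb R^m$ be a piecewise linear path in the unit ball of $\|\cdot\|_1$. Let it start at zero and visit all $2m$ vertices of that ball by time $1/2$, with $\|\gamma'\|_1\le K_0$. Fix $K>K_0$, and define the affine functions

$$
\lambda_t(x')=e^{-Kt}\big(1-\gamma(t)^\top x'\big),\qquad A_e(x')=\sum_{i=1}^je_i2^{-i}\lambda_{i/j}(x')\quad(e\in\{0,1\}^j).
$$

Put $\delta=2^{-j}$ and

$$
F_j(x',\xi)=2^{-j}\sum_e\varphi_\delta\big(\xi-A_e(x')\big).
$$

The coefficients of $\lambda_t$ are Lipschitz in $t$, and $\lambda_0=1$. Hence the coefficients of $A_e$ are within $C/j$ of those of the constant $\sum_ie_i2^{-i}$. This gives (i). It also shows that, for each $x'$, the density $F_j(x',\cdot)$ converges weakly to the uniform law on $[0,1]$.

*Outside the cube.* Fix $x'\notin\mathbb B$. Then $\lambda_{t_0}(x')=0$ for some $t_0\le1/2$. Let $i_0=\lfloor jt_0\rfloor$. For $i>i_0$, we have $|\lambda_{i/j}(x')|\le C(i-i_0)/j$, where $C$ may depend on $x'$ and $K$. The terms of $A_e(x')$ with $i>i_0$ therefore sum to at most $C2^{-i_0}/j$ in absolute value. The sum of the other terms takes at most $2^{i_0}$ values.

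Thus the set of $\xi$ within $j\delta$ of some $A_e(x')$ has length at most $C/j+2j2^{-j/2}$. Outside that set, $F_j\le2^je^{-j^2/2}$. By Fubini's theorem and bounded convergence, $F_j\to0$ locally in measure on $\mathbb B^c\times\mathbb R$. Pass to a subsequence along which this convergence holds almost everywhere.

*Inside the cube.* Let $\mathbb B_K=\{\|x'\|_\infty\le1-K_0/K\}$. For $x'\in\mathbb B_K$, we have $1-\gamma(t)^\top x'\ge K_0/K$. Differentiation shows that $t\mapsto\lambda_t(x')$ is nonincreasing, and it is at least $\lambda_*=e^{-K}K_0/K$. If $e$ and $\tilde e$ first differ in position $i$, then

$$
|A_e(x')-A_{\tilde e}(x')|\ge\lambda_{i/j}(x')\Big(2^{-i}-\sum_{l=i+1}^j2^{-l}\Big)\ge\lambda_*\delta .
$$

Consequently $F_j\le2\sum_{l\ge0}\phi_1(l\lambda_*)$ on $\mathbb B_K\times\mathbb R$, uniformly in $j$. Since $\int F_j\,d\xi=1$, the sequence is bounded in $L^2(\mathbb B_K\times\mathbb R)$. It therefore converges weakly in that space to $\mathbf 1_{[0,1]}(\xi)$.

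By Mazur's lemma, finite convex combinations of tails of our subsequence converge in $L^2$, and a subsequence of these converges almost everywhere. These combinations still satisfy (i), and still tend to zero almost everywhere on $\mathbb B^c\times\mathbb R$.

This proves the lemma except on $(\mathbb B\setminus\mathbb B_K)\times\mathbb R$. The standard Gaussian measure of that set tends to zero as $K\to\infty$. A diagonal choice gives (i) together with convergence in Gaussian measure, and a further subsequence gives (ii). ∎

### Proof of Lemma 6

Fix $\tau=(\kappa,\mu,\sigma)$. Write $x=(x',\xi_p)$, where $x'=(y_1,\dots,y_{p-1},v_p)\in\mathbb R^{d-1}$. For an affine function $A$ on $\mathbb R^{d-1}$ and $\delta\ge0$, let $\theta=(A,\delta)$ denote the autoregression

$$
v_t=\mu+\sigma e_t',\qquad\xi_t=A(y_{t-p+1},\dots,y_{t-1},v_t)+\delta e_t,
$$

where all $e_t$ and $e_t'$ are independent and standard normal. Put

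$$
A_c(x')=c+\langle v_p\rangle+\kappa\langle v_1\rangle,\qquad\theta(x)=(A_{c_\tau(x)},0).
$$

At the input $x$, the expert of $\theta(x)$ is $P_\tau(\cdot|x)$.

Fix $R>0$. Let $\Theta$ be the compact set of $(A,\delta)$ such that $\delta\in[0,1]$ and the coefficients of $A$ are within $\eta$ of those of some $A_c$ with $|c|\le R$. For small $\eta>0$, every $\theta\in\Theta$ has the following three properties.

1. The autoregression is stable, because the coefficients of the lagged values of $\xi$ are small.
2. The stationary law of $x'$ is nonsingular, with a density $N'_\theta$ that is continuous in $\theta$. Indeed, for $A=A_c$, the variables $\xi_1,\dots,\xi_{p-1}$ contain the independent terms $\kappa\langle v_{2-p}\rangle,\dots,\kappa\langle v_0\rangle$, which are also independent of $v_1,\dots,v_p$. Nonsingularity persists nearby, by compactness.
3. Every proper marginal of the expert is nonsingular, because each coefficient of $v_t$ in the equation for $\xi_t$ is nonzero.

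For $\delta>0$, $\theta$ is a regime of order $p$ whose last lag has coefficient zero, and

$$
N_\theta(x)=N'_\theta(x')\,\varphi_\delta\big(\xi_p-A(x')\big).
$$

Let $\chi\ge0$ be a function that vanishes where $|c_\tau|>R$. Call it *attainable* if there are finitely supported measures $\Pi_j$ on $\Theta\cap\{\delta>0\}$ with the following property. For almost every $x$, the measure $\varphi_\delta(\xi_p-A(x'))\,\Pi_j(d\theta)$ converges weakly to a point mass of size $\chi(x)$ at $\theta(x)$.

The indicator of a box $\{x'\in\mathbb B',\ c_\tau(x)\in I\}$ is attainable, for any cube $\mathbb B'$ and interval $I\subset[-R,R]$. To see this, translate and rescale Lemma 5, and add $A_0$ to each affine function. Part (ii) gives convergence of the total mass. For any fixed $\eta'>0$, the mass on $\{|\xi_p-A(x')|>\eta'\}$ tends to zero because $\delta\to0$. By part (i), the remaining $\theta$ lie within $\eta'+o(1)$ of $\theta(x)$.

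Attainable functions are closed under sums and positive multiples. They are also closed under finite almost everywhere limits. This follows from a diagonal argument in Gaussian measure, since weak convergence on $\Theta$ is metrizable. The map $x\mapsto(x',c_\tau(x))$ is an invertible linear change of variables. Hence every bounded measurable $\chi\ge0$ with bounded support in $\{|c_\tau|\le R\}$ is attainable.

For each $i\ge1$, apply this with $\tau=\tau_i$, a sufficiently large $R$, and

$$
\chi_i(x)=\frac{\psi_i(x)\,\phi_d(x)}{\psi_0(x)\,N'_{\theta(x)}(x')}.
$$

Let $f_j$ consist of all the resulting regimes with their weights, together with the standard white-noise regime with weight one. The latter has gate density $\phi_d$ and expert $P_0$. A common normalization of the weights does not change $f_j$.

For almost every $x$, the denominator in (2) tends to $\phi_d(x)/\psi_0(x)>0$. The gate distribution therefore converges weakly to the distribution that puts mass $\psi_0(x)$ on the expert $P_0$ and mass $\psi_i(x)$ on the expert $P_{\tau_i}(\cdot|x)$.

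On each compact set $\Theta$, the mean and covariance matrix of the expert are continuous in $\theta$. The means are bounded by $C(1+\|x\|)$, and the covariance matrices are bounded. By property 3, their proper principal submatrices are uniformly positive definite. The convergence statements and the uniform bounds follow. ∎

### Proof of Lemma 7

Under $P_\tau(\cdot|x)$, the output is $\Phi(\kappa,v)$ with $v=v_{p+1}$, where

$$
\Phi(\kappa,v)=\big(\xi_p+\langle v-v_p\rangle+\kappa\langle v_2-v_1\rangle,\ v\big).
$$

Here $v_2=v$ when $p=1$. The map $\Phi$ is a diffeomorphism from

$$
\mathbb O=\{(\kappa,v):\kappa\notin\{0,-1\},\ \langle v_2-v_1\rangle\ne0\}
$$

onto an open subset of $\mathbb R^q$ of full measure.

Restricting the target density to a large compact subset of $\Phi(\mathbb O)$ and renormalizing changes it arbitrarily little in $L^1$ and in $W_2$. We may therefore assume that it is the law of $\Phi(K,V)$, where $(K,V)$ has a density with compact support in $\mathbb O$.

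Let $e'$ be an independent standard normal vector. The law of $\Phi(K,V+\sigma e')$ is the mixture

$$
\mathbb E\,P_{(K,V,\sigma)}(\cdot|x). \tag{13}
$$

As $\sigma\to0$, the law of $(K,V+\sigma e')$ converges in total variation to that of $(K,V)$, by continuity of translation in $L^1$. Also, $\Phi(K,V+\sigma e')\to\Phi(K,V)$ in $L^2$, since $K$ is bounded. Hence (13) converges to the target in total variation and in $W_2$.

Fix a small rational $\sigma$. On a compact neighbourhood of the support of $(K,V)$ in $\mathbb O$, the map $(\kappa,\mu)\mapsto P_{(\kappa,\mu,\sigma)}(\cdot|x)$ is uniformly continuous in $W_2$, and in $L^1$ for every proper marginal. Riemann sums with rational nodes and weights therefore approximate (13) in all these senses. ∎

## References

Antoniano-Villalobos, I. & Walker, S. G. (2016). A nonparametric model for stationary time series. *Journal of Time Series Analysis*, 37, 126–142.

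Chang, A., McDonald, A., & Taylor, K. (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.

Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. *Proceedings of the Cambridge Philosophical Society*, 48, 215–232.

DeYoreo, M. & Kottas, A. (2017). A Bayesian nonparametric Markovian model for non-stationary time series. *Statistics and Computing*, 27, 1525–1538.

Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 53, 48–64.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J., & Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3, 79–87.

Kalliovirta, L., Meitz, M., & Saikkonen, P. (2015). A Gaussian mixture autoregressive model for univariate time series. *Journal of Time Series Analysis*, 36, 247–266.

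Kalliovirta, L., Meitz, M., & Saikkonen, P. (2016). Gaussian mixture vector autoregression. *Journal of Econometrics*, 192, 485–498.

Keich, U. (1999). On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, 31, 213–221.

Lii, K. S. & Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Annals of Statistics*, 10, 1195–1208.

Meitz, M., Preve, D., & Saikkonen, P. (2018). A mixture autoregressive model based on Student's $t$-distribution. arXiv:1805.04010.

Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Nguyen, H. D., Chamroukhi, F., & Forbes, F. (2019). Approximation results regarding the multiple-output Gaussian gated mixture of linear experts model. *Neurocomputing*, 366, 208–214.

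Nguyen, H. D., Nguyen, T., Chamroukhi, F., & McLachlan, G. J. (2021). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. *Journal of Statistical Distributions and Applications*, 8, 13.

Norets, A. & Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33, 980–1012.

Norets, A. & Pelenis, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory*, 30, 606–646.

Sawyer, E. (1987). Families of plane curves having translates in a set of measure zero. *Mathematika*, 34, 69–76.

Virolainen, S. (2021). Gaussian and Student's $t$ mixture vector autoregressive model with application to the effects of the Euro area monetary policy shock. arXiv:2109.13648.

Wang, L.-X. & Mendel, J. M. (1992). Fuzzy basis functions, universal approximation, and orthogonal least-squares learning. *IEEE Transactions on Neural Networks*, 3, 807–814.

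Weiss, G. (1975). Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12, 831–836.

Xu, L., Jordan, M. I., & Hinton, G. E. (1995). An alternative model for mixtures of experts. In *Advances in Neural Information Processing Systems* (pp. 633–640).
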